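\documentclass[11pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{\xi_\star}
\newcommand{\X}{\bar X}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{\textbf{#1}}\ }

\title{Complexity of Stochastic Approximations for the Nested\\
Value-at-Risk with Heavy-Tailed Cash Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.85\linewidth}\small
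{\bf Abstract.}
Cr\'epey, Frikha, Louzi and Pag\`es (2024) estimate the value-at-risk of a
conditional expectation to accuracy $\eps$ at cost $\OO(\eps^{-5/2})$. Later
schemes approach the canonical cost $\eps^{-2}$ under additional hypotheses on
the inner noise. We show that these hypotheses are unnecessary. Stopping the
inner simulation at a random barrier gives a gradient whose variance is
controlled by the bias of the expected shortfall. Under the usual weak error
assumption, with no moment beyond the first, we obtain the complexity
$\OO(\eps^{-2}|\ln\eps|^3)$ and a centered, studentized central limit theorem.
The same complexity holds at almost every confidence level for any square
integrable cash flow whose loss has a density. At a prescribed level, with only
$p>1$ moments and a density of smoothness $s\ge0$, we prove that the minimax
complexity exponent is $\max\{2,\frac p{p-1}\}\big(1+\frac1{p(1+s)}\big)$.
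\end{minipage}
\end{center}

\section*{Introduction}

Consider a loss
\[
X_0=\E[\varphi(Y,Z)\,|\,Y],
\]
where the scenario $Y$ and the future risk factors $Z$ are independent and the
cash flow $\varphi(Y,Z)$ is integrable. Its value-at-risk (VaR) and expected
shortfall (ES) at level $\alpha\in(0,1)$ are
\[
\xs=\inf\{z:\P(X_0\le z)\ge\alpha\}
\quad\text{and}\quad
\min_{z\in\R}\Big\{z+\frac{\E[(X_0-z)^+]}{1-\alpha}\Big\}.
\]
When $X_0$ can be sampled exactly, stochastic approximation (SA) finds $\xs$ to
accuracy $\eps$ at cost $\OO(\eps^{-2})$~\cite{BFP}. Otherwise, nested
simulation~\cite{GJ} replaces $X_0$ by
\[
\X_n=\frac1n\sum_{k=1}^n\varphi(Y,Z^{(k)}),
\]
where the $Z^{(k)}$ are i.i.d.\ copies of $Z$, independent of $Y$. Cr\'epey,
Frikha, Louzi and Pag\`es~\cite{CFLP} prove central limit theorems (CLTs) for the
nested and multilevel SA schemes of~\cite{CFL} and for their averaged versions.
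Their standing assumption is a weak error one: the densities of the $\X_n$ are
regular, and the VaR and ES of $\X_n$ have biases of order $1/n$. Their best
complexity is $\OO(\eps^{-5/2})$, and they leave open the gap to $\eps^{-2}$.

This gap has been reduced to logarithmic factors in several settings. Giles and
Haji-Ali~\cite{GH} reach $\OO(\eps^{-2}|\ln\eps|^2)$ for loss probabilities by
adaptive inner sampling. They assume uniformly bounded normalized conditional
moments of an order above $2$. Cr\'epey, Frikha, Louzi and Spence~\cite{CFLS}
bring adaptivity to multilevel SA, with best complexity
$\OO(\eps^{-2}|\ln\eps|^{5/2})$. They supplement the weak error assumption with a
moment bound, Gaussian concentration, or regularity of certain conditional laws.
Xu and Wang~\cite{XW} rely on pathwise smoothness and monotonicity in one risk
factor. When only $\E[|\varphi(Y,Z)|^p]<\infty$ is added to the weak error
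assumption, all the bounds known to us exceed $\eps^{-2}$ by a power of $\eps$.
For instance, the bound for multilevel SA is
$\OO(\eps^{-3+p/(2(1+p))})$~\cite[Proposition~2.13]{CFLS}, which is
$\OO(\eps^{-17/6})$ for a finite variance.

We determine when heavy tails make the problem harder.
\begin{enumerate}[(i)]
\item \emph{Under the weak error assumption, they cost at most logarithms.} A
single SA recursion has complexity $\OO(\eps^{-2}|\ln\eps|^3)$, with no further
condition on the inner noise (Theorem~\ref{thm:cost}). In nondegenerate models,
one more step gives a CLT that is centered at the true VaR and whose variance is
estimated from the same run (Theorem~\ref{thm:clt}).
\item \emph{At almost every level $\alpha$, the weak error assumption can be
dropped too.} It suffices that $X_0$ has a density and $\varphi(Y,Z)\in L^2$. Any
moment above the second gives $\OO(\eps^{-2}|\ln\eps|^2)$
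(Theorem~\ref{thm:cost}).
\item \emph{At a prescribed level, under a moment bound alone, they cost a power
of $\eps$.} We find this power for every $p>1$ and every smoothness of the
density, with a lower bound over all sequential sampling rules
(Theorem~\ref{thm:minimax}).
\end{enumerate}

The first two results come from the joint treatment of the VaR and ES
in~\cite{CFLP}. The ES bias is assumed small there for the sake of the ES. It
turns out to measure how far the inner random walk strays to the wrong side of the
VaR, and this is the quantity that a sequential rule needs to control.

Section~\ref{sec:grad} constructs the gradient and Section~\ref{sec:bsa} studies
the resulting algorithm. Section~\ref{sec:minimax} treats the minimax problem.
The longer proofs are in the appendices.

\medskip
The cost of a scheme is its expected number of evaluations of $\varphi$, and its
accuracy is its root mean squared error. We write $\varphi$ for $\varphi(Y,Z)$.
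We set $\X_\infty=X_0$ and, for $1\le n\le\infty$,
\[
e_n=\X_n-X_0,\qquad F_n(z)=\P(\X_n\le z),\qquad
b_n(z)=\E[(\X_n-z)^+]-\E[(X_0-z)^+]\ge0 .
\]
Thus $b_n/(1-\alpha)$ is the bias of the objective that defines the ES. The
letters $c$ and $C$ denote positive constants that may change between occurrences.

\section{Random Barrier Gradient}\label{sec:grad}

Fix a threshold $z\in\R$ and a maximal inner sample size $N$. For $n\le N$, let
\[
S_n=n(\X_n-z),\qquad I_n=\one_{\X_n\le z},\qquad
D_n=|\X_n-z|\,\one_{I_n\ne I_N}.
\]
The definitions of $I_n$ and $D_n$ also make sense for $N=\infty$.

\begin{lemma}\label{lmm:weak}
For $1\le n\le N\le\infty$, we have $\E[D_n]=b_n(z)-b_N(z)$. Hence, for finite $n$,
\begin{equation}\label{eq:strong}
\P(I_n\ne I_N)\le\P(|\X_n-z|\le n^{-1/2})+\sqrt n\,b_n(z).
\end{equation}
\end{lemma}

\begin{proof}
Checking both values of $I_N$ gives $D_n=(\X_n-z)^+-(\X_n-z)(1-I_N)$. Since
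$\E[\X_n\,|\,\X_N]=\X_N$, the last product has expectation $\E[(\X_N-z)^+]$.
Markov's inequality for $D_n$ then yields \eqref{eq:strong}.
\end{proof}

Let $\rho\ge1$, the main case being $\rho=1$. Define nondecreasing weights by
$W_0=1$ and
\[
W_n=N\wedge\Big(\sqrt n+\max_{1\le k\le n}k^{\frac{1-\rho}2}|S_k|^\rho\Big),
\quad n\ge1.
\]
Draw an independent uniform variable $U$ on $(0,1)$ and simulate cash flows until
$W_n$ crosses the barrier $1/U$. Weight each sign change observed on the way:
\begin{equation}\label{eq:H}
\tau=\min\{n\ge1:n=N\text{ or }UW_n>1\},\qquad
H=H(z,N)=I_1+\sum_{n=1}^{\tau-1}W_n(I_{n+1}-I_n).
\end{equation}
This takes $\tau$ evaluations of $\varphi$, $\OO(\tau)$ operations and constant
memory.

\begin{theorem}\label{thm:grad}
Let $\varphi\in L^1$ and $N<\infty$. Then $\E[H]=F_N(z)$, $|H|\le N+1$ and
\begin{equation}\label{eq:tau}
\E[\tau]\le2+\sum_{n<N}\frac1{\sqrt n}\,
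\E\Big[\frac1{1+(\sqrt n\,|\X_n-z|)^\rho}\Big].
\end{equation}
If $\rho=1$, then
\begin{equation}\label{eq:var}
\E[(H-I_N)^2]\le2\sum_{n<N}b_n(z)+\sum_{n<N}\frac{\P(|\X_n-z|\le n^{-1/2})}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{apx:grad}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Suppose that the $\X_n$ have uniformly bounded densities and that
$b_n(z)=\OO(1/n)$. For $\rho=1$, the estimator $H$ then has variance
$\OO(\ln N)$ and cost $\OO(\ln^2N)$. The indicator $I_N$ has the same mean and
costs $N$.
\item In the same setting, \eqref{eq:strong} gives
$\P(I_n\ne I_\infty)=\OO(n^{-1/2})$. This strong rate is obtained
in~\cite[Lemma~3.1(ii)]{CFLP} from an additional hypothesis on conditional
densities. The moment method of~\cite{GLP} gives $\OO(n^{-p/(2(1+p))})$.
\item Stopping when $|S_n|$ reaches a fixed multiple of the conditional standard
deviation is due to Broadie, Du and Moallemi~\cite{BDM}. Removing a bias by random
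truncation is due to McLeish~\cite{McL} and Rhee and Glynn~\cite{RG}. Weighted
stopped walks are used in~\cite{LV} for mixtures of coins. Here the truncation
probability follows the running maximum of the walk. This reduces the variance to
a maximal excursion, whose mean is given by Kac's formula~\cite{Kac}.
\end{enumerate}
\end{remark}

\section{Barrier Stochastic Approximation Algorithm}\label{sec:bsa}

Let $\mathcal K$ be a compact interval containing $\xs$ and let $\Pi$ be the
projection onto it. Starting from $\xi_0\in\mathcal K$, the barrier SA (BSA)
scheme is
\begin{equation}\label{eq:bsa}
\xi_k=\Pi\Big(\xi_{k-1}-\frac{\gamma_1}k(H_k-\alpha)\Big),\quad k\ge1,
\end{equation}
where $H_k$ is a fresh simulation of $H(\xi_{k-1},N_k)$ with
$N_k=\lceil k/\ln(2k)\rceil$. The target accuracy need not be fixed in advance.

\subsection{Convergence Rate Analysis}

\begin{assumption}\label{asp}
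There exist $c,C>0$ such that:
\begin{enumerate}[(i)]
\item for $1\le n\le\infty$, $t\in(0,1]$ and both signs,
\[
ct-Cn^{-1/2}\le\pm\big(F_n(\xs\pm t)-\alpha\big)\le C(t+n^{-1/2});
\]
\item $\sum_{n\le N}b_n(\xs)\le C\ln(2N)$ for all $N\ge1$.
\end{enumerate}
\end{assumption}

We verify it in two frameworks. The first is a part
of~\cite[Assumption~1.1]{CFLP}. The second makes no reference to the laws of the
$\X_n$.
\begin{description}
\item[$(\mathrm W)$] We have $F_n(\xs)-\alpha=\OO(1/n)$ and $b_n(\xs)=\OO(1/n)$.
The $\X_n$, $n\le\infty$, have continuous, uniformly bounded densities $f_n$.
These converge locally uniformly to $f_\infty$, and $f_\infty(\xs)>0$.
\item[$(\mathrm L_p)$] The function $F_\infty$ has a finite positive derivative at
$\xs$, and for all $t>0$,
\[
\E\big[|\varphi-X_0|^p\,\one_{|X_0-\xs|\le t}\big]\le C(t\wedge1).
\]
\end{description}

\begin{lemma}\label{lmm:frameworks}
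\begin{enumerate}[(i)]
\item Assumption~\ref{asp} holds under $(\mathrm W)$. It also holds under
$(\mathrm L_p)$ for any $p\ge2$.
\item If $\varphi\in L^p$ and $X_0$ has a density, then $(\mathrm L_p)$ holds for
Lebesgue almost every $\alpha\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{apx:frameworks}.
\end{proof}

By Assumption~\ref{asp}(i), the monotonicity of $F_n$ and Young's inequality,
there is $\lambda>0$ such that
\begin{equation}\label{eq:drift}
(F_n(z)-\alpha)(z-\xs)\ge\lambda(z-\xs)^2-C/n,\quad z\in\mathcal K,\ n\ge1.
\end{equation}

\begin{theorem}\label{thm:bsa}
Let $\lambda\gamma_1>1$ and consider either of the following cases.
\begin{enumerate}[(a)]
\item Assumption~\ref{asp} holds and $\rho=1$. Set $m=2$.
\item $(\mathrm L_p)$ holds for some $p>2$, and $1<\rho<p-1$. Set $m=1$.
\end{enumerate}
Then, for all $k\ge1$,
\[
\E[(\xi_k-\xs)^2]\le C\,\frac{\ln(2k)}k,
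\]
and the first $k$ iterations cost at most $Ck\ln^m(2k)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{apx:bsa}.
\end{proof}

To obtain a confidence interval, we add a Newton step. Given $\xi_k$, set
$N=\lceil\sqrt k\,\rceil$. Let $\bar H$ and $\hat v$ be the empirical mean and
variance of $k$ fresh simulations of $H(\xi_k,N)$. Simulate also $N$ fresh copies
of $\X_N$, and let $\hat f$ be the number of them within $N^{-1/2}$ of $\xi_k$,
divided by $2\sqrt N$. Put
\[
\hat\xi_k=\xi_k-(\bar H-\alpha)/\hat f,
\]
with $\hat\xi_k=\xi_k$ if $\hat f=0$.

\begin{theorem}\label{thm:clt}
Suppose that $\varphi\in L^1$, that $(\mathrm W)$ holds, and that $\rho=1$ and
$\lambda\gamma_1>1$. Suppose also that
\begin{equation}\label{eq:nondeg}
\liminf_{n\to\infty}\sqrt n\,\P\big(\one_{\X_n\le\xs}\ne\one_{X_0\le\xs}\big)>0.
\end{equation}
Then $\hat\xi_k$ costs $\OO(k\ln^2k)$, we have $\hat v=\OO_\P(\ln k)$ and
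$\hat f\to f_\infty(\xs)$ in probability, and
\[
\hat f\sqrt{k/\hat v}\,\big(\hat\xi_k-\xs\big)
\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,1)
\quad\text{as}\quad k\to\infty.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{apx:clt}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The multilevel CLTs~\cite[Theorems~3.5 \&~4.1]{CFLP} are centered at a
biased VaR, with a bias of the same order as the fluctuations. Here the bias is
negligible. A single run gives a confidence interval for $\xs$ of asymptotically
exact level.
\item Condition \eqref{eq:nondeg} says that the inner noise does not vanish at the
VaR. It holds, for instance, when $\varphi-X_0$ is a nondegenerate Gaussian
variable independent of $Y$, as in the swap of~\cite[Section~5]{CFLP}.
\item Framework $(\mathrm L_p)$ allows $\X_n$ to have atoms. A call option in the
Black--Scholes model satisfies it for all $p$ and $\alpha$. In that example,
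$\X_n$ has an atom at $0$ and the inner noise is not sub-Gaussian.
\end{enumerate}
\end{remark}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:cost}
Let $\eps\in(0,\frac12)$ and $\lambda\gamma_1>1$. BSA reaches accuracy $\eps$ at a
cost of at most
\begin{enumerate}[(i)]
\item $C\eps^{-2}|\ln\eps|^3$ under $(\mathrm W)$ or $(\mathrm L_2)$, with $\rho=1$;
\item $C\eps^{-2}|\ln\eps|^2$ under $(\mathrm L_p)$, with $1<\rho<p-1$.
\end{enumerate}
In particular, let $X_0$ have a density. The first bound holds at almost every
$\alpha$ if $\varphi\in L^2$, and the second does if $\varphi\in L^p$ for some
$p>2$. The constants $C$ and $\lambda$ depend on the model and on $\alpha$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lmm:frameworks} with Theorem~\ref{thm:bsa}, taking $k$ to be a
large multiple of $\eps^{-2}|\ln\eps|$.
\end{proof}

\begin{remark}
The constraint $\lambda\gamma_1>1$ can be removed by using $\ln\ln(k+2)$ in place
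of $\gamma_1$. The recursion \eqref{eq:rec} below then gives the same complexities,
multiplied by $(\ln|\ln\eps|)^2$ as $\eps\downarrow0$.
\end{remark}

\section{Screened Multilevel Stochastic Approximation Algorithm}\label{sec:minimax}

A prescribed level $\alpha$ may lie in the null set that
Lemma~\ref{lmm:frameworks}(ii) leaves out. We now ask what a moment bound
guarantees at such a level.

Fix $\alpha$, $p>1$, $s\ge0$ and $R\ge1$. Let $\mathcal C(p,s,R)$ be the class of
models $(Y,Z,\varphi)$ such that $\E[|\varphi|^p]\le R$, $\xs\in[-1,1]$, and $X_0$
has a density $f\le R$ with $f\ge1/R$ on $[-1,1]$. If $s>0$, write $s=j+\nu$ with
$j$ an integer and $\nu\in(0,1]$, and require also that $f^{(j)}$ exists and is
$\nu$-H\"older with constant $R$. No bias expansion is assumed.

For $\eps\in(0,\frac12)$, set
\[
r=\tfrac12\wedge\big(1-\tfrac1p\big),\quad\theta=p\wedge2,\quad q=p\wedge4,\quad
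\delta=\eps^{\frac1{1+s}},\quad n_\delta=\delta^{-\frac{p+1}{rp}}.
\]
Let $N$ be the smallest power of $2$ with
$N\ge n_\delta(\delta/\eps)^{1/(r\theta)}$. In this section and in
Appendix~\ref{apx:sml}, all inner sample sizes are powers of $2$. Define
\[
x_n=\delta\vee n^{-\frac{rp}{p+1}},\qquad
\omega_n=1\wedge(n/n_\delta)^{-r},\qquad
A=\sum_{n\le N}\sqrt n\,x_n\,\omega_n^{q/2}.
\]
Take a smooth function $G$ equal to $1$ on $(-\infty,-1]$ and to $0$ on
$[1,\infty)$, with $\int t^iG'(t)\,\mathrm dt=0$ for $1\le i\le\lceil s\rceil$.
Given $z$, let $G_n(x)=G((x-z)/x_n)$. The level differences are $P_1=G_1(\X_1)$
and
\[
P_n=G_n(\X_n)-\tfrac12\big(G_{n/2}(\X_{n/2})+G_{n/2}(\X'_{n/2})\big),\quad n\ge2,
\]
where $\X'_{n/2}=2\X_n-\X_{n/2}$ is the mean of the second half of the sample.

The gradient $\widetilde H(z)$ is simulated as follows.
\begin{enumerate}[1.]
\item Draw a level $n\le N$ with probability $\pi_n$ proportional to
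$n^{-1/2}\omega_n^{q/2}$. Independently, draw a scenario and a uniform variable $U$.
\item Simulate cash flows. At each sample size $i<n$, stop and return $0$ if
$UW_{n,i}>1$, where
\[
W_{n,i}=\max_{j\le i}\Big(1+\Big(\frac jn\Big)^{3/4}\frac{|\X_j-z|}{x_n}\Big)^\theta.
\]
\item If the size $n$ is reached, return $P_nW_{n,n/2}/\pi_n$, with $W_{1,1/2}=1$.
\end{enumerate}
The screened multilevel SA (SMLSA) scheme is the recursion \eqref{eq:bsa} with
$\mathcal K=[-1,1]$, $\gamma_1=2R$, and $H_k$ a fresh simulation of
$\widetilde H(\xi_{k-1})$.

\subsection{Convergence Rate Analysis}

\begin{theorem}\label{thm:sml}
Uniformly over $\mathcal C(p,s,R)$, the first $k$ iterations of SMLSA cost at most
$CkA$, and
\[
\E[(\xi_k-\xs)^2]\le C\big(A/k+\eps^2\big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{apx:sml}.
\end{proof}

\begin{remark}
Antithetic differences for nested simulation appear in~\cite{BHR}, smoothed
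indicators in multilevel methods in~\cite{GNR}, and multilevel gradients inside a
single SA recursion in~\cite{DM}. The screening in step~2 lowers the cost of level
$n$ from $n$ to $\OO(nx_n)$ without adding any bias.
\end{remark}

\subsection{Complexity Analysis}

A \emph{nested algorithm} requests cash flows one at a time. Each comes from a new
independent scenario or from any earlier one, and uses a fresh copy of $Z$. The
requests, the stopping time and the output may depend arbitrarily on the cash flows
seen so far and on auxiliary randomness. The values of $Y$ and $Z$ are not
otherwise used. This covers BSA, SMLSA and the multilevel schemes
of~\cite{CFL,CFLP,CFLS,GH}.

Let $\mathrm{Comp}(\eps)$ be the infimum of the worst case cost over
$\mathcal C(p,s,R)$, taken among the nested algorithms that have accuracy $\eps$
on the whole class. Set
\[
\kappa(p,s)=\max\Big\{2,\frac p{p-1}\Big\}\Big(1+\frac1{p(1+s)}\Big).
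\]

\begin{theorem}\label{thm:minimax}
Let $p>1$ and $s\ge0$, and let $R$ be large enough in terms of $(\alpha,p,s)$.
If $p\ne2$ or $s=0$, then for all small $\eps$,
\[
c\,\eps^{-\kappa(p,s)}\le\mathrm{Comp}(\eps)\le C\eps^{-\kappa(p,s)}.
\]
If $p=2$ and $s>0$, the same holds with an additional factor $|\ln\eps|^2$ in the
upper bound. The upper bounds are attained by SMLSA.
\end{theorem}

\begin{proof}
The lower bound is proved in Appendix~\ref{apx:lower}. By Theorem~\ref{thm:sml}
with $k=\lceil A\eps^{-2}\rceil$, accuracy $C\eps$ costs at most $CA^2\eps^{-2}$.
It remains to estimate $A$.

For $n\le n_\delta$, its terms equal $n^{1/2-rp/(p+1)}$ and grow geometrically. For
$n\ge n_\delta$, they equal $\sqrt{n_\delta}\,\delta\,(n/n_\delta)^{(1-rq)/2}$.
If $p>2$, then $rq>1$ and $A^2\le Cn_\delta\delta^2=C\delta^{-2/p}$.
If $p<2$, then $rq=r\theta=p-1<1$, so the last term dominates and
\[
A^2\le Cn_\delta\delta^2(\delta/\eps)^{\frac{2-p}{p-1}}
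=C\delta^{-\frac1{p-1}}\eps^{-\frac{2-p}{p-1}}.
\]
If $p=2$, then $rq=1$ and $A^2\le C\delta^{-1}(1+\ln(\delta/\eps))^2$. Substitute
$\delta=\eps^{1/(1+s)}$ and rescale $\eps$ by a constant.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The first factor of $\kappa(p,s)$ is the exponent for estimating a single
expectation under a $p$-th moment bound~\cite{DLLO}. The second is the price of
nesting. It arises because the scenarios within $\delta$ of the VaR have
probability of order $\delta$, so they can carry noise of $L^p$ size
$\delta^{-1/p}$.
\item For a Lipschitz density and $p>2$, the complexity is of exact order
$\eps^{-2-1/p}$. No finite moment and no finite smoothness bring the exponent down
to $2$.
\item For $p>2$, adaptive upper bounds that lose a power of $\eps$ depending on $p$
are known~\cite{HST,CFLS}, and we do not claim the upper exponent $2+2/p$ for
$s=0$ as new. We know of no earlier matching lower bound, and of no sharp result
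for $s>0$ or $p\le2$.
\item Minimax bounds for quantiles with Gaussian inner noise are studied
in~\cite{WBHJT}. The class used there constrains the density only within
$\OO(\sqrt\eps)$ of the quantile, so it is not comparable with ours.
\end{enumerate}
\end{remark}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|l|}
\hline
Algorithm&Conditions&Complexity&Theorem\\\hline
BSA&$(\mathrm W)$, $\varphi\in L^1$&$\eps^{-2}|\ln\eps|^3$&\ref{thm:cost}\\
BSA&density, $\varphi\in L^2$, a.e.\ $\alpha$&$\eps^{-2}|\ln\eps|^3$&\ref{thm:cost}\\
BSA&density, $\varphi\in L^p$, $p>2$, a.e.\ $\alpha$&$\eps^{-2}|\ln\eps|^2$&\ref{thm:cost}\\
SMLSA&$\mathcal C(p,s,R)$, $p\ne2$ or $s=0$&$\eps^{-\kappa(p,s)}$ (optimal)&\ref{thm:minimax}\\\hline
\end{tabular}
\caption{Complexities for an accuracy $\eps$.}
\end{table}

\section*{Conclusion}

The gap between $\eps^{-5/2}$ and $\eps^{-2}$ left in~\cite{CFLP} closes, up to
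logarithms, under a part of that paper's standing assumption. At almost every
confidence level, it closes for all square integrable cash flows whose loss has a
density. Under a moment bound alone, a polynomial gap remains in the worst case,
and Theorem~\ref{thm:minimax} gives its size.

Two logarithmic questions remain open. We have not shown that the third logarithm
in Theorem~\ref{thm:cost}(i) is needed, nor that a logarithm is needed in
Theorem~\ref{thm:minimax} when $p=2$ and $s>0$. The lower bound does not address
methods that exploit the dependence of $\varphi$ on its arguments.

\appendix

\section{Auxiliary Results}

We write $\mu_p=\E[|\varphi-X_0|^p\,|\,Y]$. We apply, conditionally on $Y$, the
Marcinkiewicz--Zygmund inequality if $p\ge2$ and the von Bahr--Esseen
inequality~\cite{vBE} if $1<p\le2$. This gives
\begin{equation}\label{eq:mz}
\E[|e_n|^p\,|\,Y]\le C_p\,\mu_p\,n^{-rp},\qquad r=\tfrac12\wedge(1-\tfrac1p).
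\end{equation}

\begin{lemma}\label{lmm:walk}
Let $T_0=0$ and $T_n=\zeta_1+\dots+\zeta_n$.
\begin{enumerate}[(i)]
\item {\rm(Kac~\cite{Kac})} If $\zeta_1,\dots,\zeta_N$ are exchangeable and
integrable, then $\E[\max_{0\le n\le N}T_n]=\sum_{n=1}^N\E[T_n^+]/n$.
\item {\rm(Kingman~\cite{Kin})} If the $\zeta_i$ are i.i.d.\ with mean $-x<0$ and
variance $\sigma^2$, then $\E[\sup_{n\ge0}T_n]\le\sigma^2/(2x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We recall the classical proof of (i), which needs only exchangeability. Let
$M_n=\max_{0\le k\le n}T_k$. On $\{T_n\le0\}$ we have $M_n=M_{n-1}$. On
$\{T_n>0\}$ we have $M_n=\zeta_1+M'_{n-1}$, where $M'_{n-1}$ is built from
$\zeta_2,\dots,\zeta_n$. The event $\{T_n>0\}$ is symmetric in
$\zeta_1,\dots,\zeta_n$, so $\E[M_n]=\E[M_{n-1}]+\E[T_n^+]/n$.
\end{proof}

\begin{lemma}\label{lmm:band}
Assume $(\mathrm L_p)$ and let $0\le\beta<p-1$. Let $x>0$, and let $\Gamma\ge0$
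satisfy $\E[\Gamma^p\,|\,Y]\le C\mu_px^p$. Then, for all $z$,
\[
\E\big[\Gamma^\beta\one_{|X_0-z|\le\Gamma}\big]\le Cx^\beta(x+|z-\xs|).
\]
\end{lemma}

\begin{proof}
Let $\Delta=|z-\xs|$. By $(\mathrm L_p)$, we have
$\E[(1+\mu_p)\one_{|X_0-z|\le t}]\le C(t+\Delta)$ for all $t>0$. On
$\{|X_0-z|\le x\}$, use $\Gamma^\beta\le x^\beta+x^{\beta-p}\Gamma^p$. On
$\{2^jx<|X_0-z|\le2^{j+1}x\}$, $j\ge0$, the integrand is at most
$(2^jx)^{\beta-p}\Gamma^p$. That set therefore contributes at most
$Cx^\beta2^{j(\beta-p)}(2^jx+\Delta)$, which is summable in $j$.
\end{proof}

\begin{lemma}\label{lmm:rec}
Let $(u_k)$ be nonnegative, let $(A_k)$ be nonnegative and nondecreasing, and let
$\beta\ge0$. Suppose that $u_k\le(1-\frac2k)u_{k-1}+A_k/k^2+\beta/k$ for all
$k>k_0\ge1$. Then, for $k>k_0$,
\[
u_k\le2\big(k_0^2u_{k_0}/k^2+A_k/k+\beta\big).
\]
\end{lemma}

\begin{proof}
Sum the inequalities $k(k-1)u_k\le(k-1)(k-2)u_{k-1}+A_k+\beta k$.
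\end{proof}

\section{Proof of Theorem~\ref{thm:grad}}\label{apx:grad}

\step{Step 1. Study of $H$ given the walk.}
Let $\mathcal S=\sigma(S_1,\dots,S_N)$ and $\Lambda_n=W_n\one_{UW_n\le1}$, so that
$\Lambda_0=1$. The weights are nondecreasing and at least $1$. Hence
$\{\tau>n\}=\{UW_n\le1\}$ for $n<N$, and
\[
\E[\Lambda_n\,|\,\mathcal S]=1,\qquad
\E[\Lambda_n\Lambda_{n'}\,|\,\mathcal S]=W_n\quad(n\le n').
\]
Given $\mathcal S$, the increments $\Lambda_n-\Lambda_{n-1}$ are thus centered and
orthogonal, with variances $W_n-W_{n-1}$. Summation by parts gives
\[
H-I_N=\sum_{n=1}^{N-1}(\Lambda_n-1)(I_{n+1}-I_n)
=\sum_{n=1}^{N-1}(\Lambda_n-\Lambda_{n-1})(I_N-I_n).
\]
It follows that
\begin{equation}\label{eq:exact}
\E[H\,|\,\mathcal S]=I_N,\qquad
\E[(H-I_N)^2\,|\,\mathcal S]=\sum_{n=1}^{N-1}(W_n-W_{n-1})\one_{I_n\ne I_N}.
\end{equation}
The sequence $(\Lambda_n)$ increases within $[1,N]$ and drops at most once, to $0$.
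The nonzero differences $I_N-I_n$ all have the same sign. Hence $|H-I_N|\le N$.

\step{Step 2. Study of the variance.}
Let $M_n=\max_{1\le k\le n}k^{(1-\rho)/2}|S_k|^\rho$ and $M_0=0$. Then
\[
W_n-W_{n-1}\le n^{-1/2}+M_n-M_{n-1}.
\]
Consider the last $n<N$, if there is one, with $I_n\ne I_N$ and $M_n>M_{n-1}$. The
sum $\sum_{k<N}(M_k-M_{k-1})\one_{I_k\ne I_N}$ is at most $M_n$, and
$M_n=n^{(1+\rho)/2}D_n^\rho$ for this $n$. By \eqref{eq:exact},
\begin{equation}\label{eq:general}
\E[(H-I_N)^2]\le\sum_{n<N}\frac{\P(I_n\ne I_N)}{\sqrt n}
+\E\Big[\max_{n\le N}n^{\frac{1+\rho}2}D_n^\rho\Big].
\end{equation}

Now let $\rho=1$. Since $I_N$ is a symmetric function of the first $N$ cash flows,
the variables
\[
\zeta_i=(2I_N-1)\big(\varphi(Y,Z^{(i)})-z\big),\quad1\le i\le N,
\]
are exchangeable. Their partial sums satisfy $T_n^+=nD_n$. By
Lemmas~\ref{lmm:walk}(i) and~\ref{lmm:weak},
\[
\E\Big[\max_{n\le N}nD_n\Big]=\sum_{n\le N}\E[D_n]=\sum_{n<N}\big(b_n(z)-b_N(z)\big).
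\]
Inserting this identity and \eqref{eq:strong} into \eqref{eq:general} proves
\eqref{eq:var}.

\step{Step 3. Study of the cost.}
We have $\E[\tau]=1+\sum_{1\le n<N}\E[1/W_n]$ and
\[
\frac1{W_n}\le\frac1N+\frac{n^{-1/2}}{1+(\sqrt n\,|\X_n-z|)^\rho}.
\]
This proves \eqref{eq:tau}.\qed

\section{Proof of Lemma~\ref{lmm:frameworks}}\label{apx:frameworks}

\step{Step 1. Framework $(\mathrm W)$.}
Assumption~\ref{asp}(ii) and the upper bound in Assumption~\ref{asp}(i) are
immediate. There are $t_0>0$ and $n_0$ such that $f_n\ge f_\infty(\xs)/2$ on
$[\xs-t_0,\xs+t_0]$ for $n\ge n_0$. With the monotonicity of $F_n$, this gives the
lower bound for $n\ge n_0$. Enlarging $C$ covers $n<n_0$.

\step{Step 2. Framework $(\mathrm L_p)$.}
By H\"older's inequality, we may take $p=2$. Lemma~\ref{lmm:band} with $\beta=0$
gives $\P(|X_0-\xs|\le2|e_n|)\le Cn^{-1/2}$. Outside this event,
$(\X_n-\xs)/(X_0-\xs)\in[\frac12,\frac32]$. Hence
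\[
F_\infty(\xs+2t/3)-Cn^{-1/2}\le F_n(\xs+t)\le F_\infty(\xs+2t)+Cn^{-1/2},
\]
and symmetrically to the left of $\xs$. Since $F_\infty$ is monotone and has a
positive derivative at $\xs$, Assumption~\ref{asp}(i) follows.

For Assumption~\ref{asp}(ii), take $z=\xs$ and define $D_n$ with respect to
$I_\infty$, so that $b_n(\xs)=\E[D_n]$. Let $x=|X_0-\xs|$, which is almost surely
positive. Given $Y$, the variable $nD_n$ is the positive part of a random walk
whose steps have mean $-x$ and variance $\mu_2$. The two parts of
Lemma~\ref{lmm:walk} give
\[
\sum_{n\ge1}\E[D_n\,|\,Y]\le\frac{\mu_2}{2x}.
\]
Also $D_n\le|e_n|$, so
$\sum_{n\le N}\E[D_n\,|\,Y]\le2\sqrt{N\mu_2}\le\sqrt N(1+\mu_2)$. Therefore
\[
\sum_{n\le N}b_n(\xs)\le\sqrt N\,\E\big[(1+\mu_2)\one_{x\le N^{-1/2}}\big]
+\E\Big[\frac{\mu_2}{2x}\one_{x>N^{-1/2}}\Big].
\]
By $(\mathrm L_2)$, the first term is bounded. In the second, the set $\{x>1\}$
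contributes $\OO(1)$, and so does each of the $\OO(\ln(2N))$ dyadic ranges of $x$
between $N^{-1/2}$ and $1$.

\step{Step 3. Almost every level.}
The functions $F_\infty$ and $x\mapsto\E[\mu_p\one_{X_0\le x}]$ are bounded and
nondecreasing. They therefore have finite derivatives at Lebesgue almost every
$x$. Since $X_0$ has a density, this also holds at almost every $x$ for the law of
$X_0$, with $F'_\infty(x)>0$. Framework $(\mathrm L_p)$ holds whenever $\xs$ is
such a point. Finally, if $\alpha$ is uniform on $(0,1)$, then $\xs$ has the law of
$X_0$.\qed

\section{Proof of Theorem~\ref{thm:bsa}}\label{apx:bsa}

Assumption~\ref{asp} holds in both cases. Let $z\in\mathcal K$ and
$\Delta=|z-\xs|$. We first prove that
\begin{equation}\label{eq:moments}
\E[H(z,N)^2]\le C\big(\ln(2N)+N\Delta^2\big),\qquad
\E[\tau]\le C\big(\ln^m(2N)+N\Delta^2\big).
\end{equation}
Assumption~\ref{asp}(i) and the identity
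$b_n(z)-b_n(\xs)=\int_{\xs}^z(F_n-F_\infty)$ give
\begin{equation}\label{eq:local}
\P(|\X_n-z|\le t)\le C(t+\Delta+n^{-1/2}),\qquad
b_n(z)\le b_n(\xs)+C(\Delta^2+1/n).
\end{equation}
We repeatedly use $\sqrt N\Delta\le1+N\Delta^2$.

\step{Step 1. Study of the second moment.}
By \eqref{eq:local} and Assumption~\ref{asp}(ii), the right hand side of
\eqref{eq:var} is at most $C(\ln(2N)+N\Delta^2)$. This settles case (a). By
\eqref{eq:strong}, it also bounds the first term of \eqref{eq:general} in case (b).

For the second term of \eqref{eq:general}, note that
$D_n=((2I_N-1)(\X_n-z))^+$, $n\le N$, is a reverse submartingale for the
$\sigma$-fields $\sigma(S_n,\dots,S_N)$. Doob's $L^\rho$ inequality on dyadic
blocks gives
\[
\E\Big[\max_{n\le N}n^{\frac{1+\rho}2}D_n^\rho\Big]
\le C\sum_{n=2^j\le N}n^{\frac{1+\rho}2}\E[D_n^\rho].
\]
If $I_n\ne I_N$, then $z$ lies between $\X_n$ and $\X_N$. Thus
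$D_n\le\Gamma\one_{|X_0-z|\le\Gamma}$ with $\Gamma=|e_n|+|e_N|$. By \eqref{eq:mz},
Lemma~\ref{lmm:band} applies with $x=n^{-1/2}$ and $\beta=\rho$. Each term of the
last sum is then at most $C(1+\sqrt n\Delta)$. This proves the first bound in
\eqref{eq:moments}.

\step{Step 2. Study of the cost of one gradient.}
Split the range of $\sqrt n|\X_n-z|$ at the points $2^j\le2\sqrt n$, $j\ge0$. By
\eqref{eq:local}, the expectation in the $n$-th term of \eqref{eq:tau} is at most
\[
n^{-1/2}+C\sum_{1\le2^j\le2\sqrt n}2^{-j\rho}(2^jn^{-1/2}+\Delta)
\le C\big(n^{-1/2}\ln^{m-1}(2n)+\Delta\big).
\]
Multiplying by $n^{-1/2}$ and summing proves the second bound in
\eqref{eq:moments}.

\step{Step 3. Study of the recursion.}
Let $u_k=\E[(\xi_k-\xs)^2]$. The projection does not increase the distance to
$\xs$. Expand the square and use Theorem~\ref{thm:grad}, \eqref{eq:drift} and
\eqref{eq:moments}:
\begin{equation}\label{eq:rec}
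u_k\le\Big(1-\frac{2\lambda\gamma_1}k+\frac{C\gamma_1^2N_k}{k^2}\Big)u_{k-1}
+C(\gamma_1+\gamma_1^2)\frac{\ln(2k)}{k^2}.
\end{equation}
Since $\lambda\gamma_1>1$ and $N_k/k\to0$, the first factor is at most $1-2/k$ for
large $k$. Lemma~\ref{lmm:rec} gives $u_k\le C\ln(2k)/k$. Hence $N_ku_{k-1}$ is
bounded, and by \eqref{eq:moments} the $k$-th iteration costs at most
$C\ln^m(2k)$.\qed

\section{Proof of Theorem~\ref{thm:clt}}\label{apx:clt}

Let $z=\xi_k$ and $\Delta=|z-\xs|$. The cost bound follows from
Theorem~\ref{thm:bsa}, \eqref{eq:moments} and $N^2\le4k$. Moreover,
$\Delta=\OO_\P(\sqrt{\ln k/k})$, so $\P(\Delta\le N^{-1/2})\to1$. In Steps~1 and~2,
we condition on $z$ and work on this event. Let $v$ be the conditional variance of
$H=H(z,N)$.

\step{Step 1. Study of $v$.}
By \eqref{eq:moments}, $v\le C\ln N$. Let $d_n$ be the probability in
\eqref{eq:nondeg}. Applying \eqref{eq:strong} at $\xs$ gives $d_N\le CN^{-1/2}$.
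Since the densities are bounded, there is $n_1\ge2$ such that, for
$n_1\le n\le N$,
\[
\P(I_n\ne I_N)\ge d_n-d_N-C\Delta\ge cn^{-1/2}-CN^{-1/2}.
\]
For $n\le\sqrt N$, Markov's inequality gives
\[
\P\Big(\max_{j\le n}|S_j|>N/2\Big)\le\frac{2n\,\E[|\varphi-z|]}N\le CN^{-1/2}.
\]
Outside this event and for large $N$, the cap in $W_n$ is inactive, so
$W_n-W_{n-1}\ge1/(2\sqrt n)$. By \eqref{eq:exact}, for large $N$,
\[
v\ge\E[(H-I_N)^2]\ge\sum_{n_1\le n\le\sqrt N}\frac{cn^{-1/2}-CN^{-1/2}}{2\sqrt n}
\ge c\ln N.
\]

\step{Step 2. Study of $\bar H$, $\hat v$ and $\hat f$.}
Since $|H|\le N+1\le3\sqrt k$, Lyapunov's ratio satisfies
\[
\frac{\E[|H-F_N(z)|^3]}{v^{3/2}\sqrt k}\le\frac C{\sqrt v}\longrightarrow0,
\]
uniformly in $z$. Hence $\sqrt{k/v}\,(\bar H-F_N(z))$ converges in law to
$\mathcal N(0,1)$. The empirical mean of the $k$ variables $(H-F_N(z))^2$ has
expectation $v$ and variance at most $Cv=\oo(v^2)$. It follows that $\hat v/v\to1$
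in probability. The count that defines $\hat f$ is binomial, with mean
$2\sqrt N(f_\infty(\xs)+\oo(1))$ by $(\mathrm W)$. Thus $\hat f\to f_\infty(\xs)$
in probability.

\step{Step 3. Study of the remainder.}
By $(\mathrm W)$,
\[
F_N(z)-\alpha=\big(f_\infty(\xs)+\oo_\P(1)\big)(z-\xs)+\OO(1/N).
\]
Therefore
\[
\hat\xi_k-\xs=-\frac{\bar H-F_N(z)}{\hat f}+\oo_\P(1)\Delta+\OO_\P(k^{-1/2}).
\]
By Step~1, the last two terms are $\oo_\P(\sqrt{v/k})$. Slutsky's theorem
concludes the proof.\qed

\section{Proof of Theorem~\ref{thm:sml}}\label{apx:sml}

Constants depend only on $p$, $s$, $R$ and $G$. By construction,
$n^{-rp}=x_n^{p+1}\omega_n^p$ and $x_{n/2}\le2x_n$. Given the level $n$ and the
cash flows, the size $n$ is reached with probability $1/W_{n,n/2}$. Hence
\[
\E[\widetilde H(z)]=\sum_{n\le N}\E[P_n]=\E[G_N(\X_N)],\qquad
\E[\widetilde H(z)^2]=\sum_{n\le N}\frac{\E[P_n^2W_{n,n/2}]}{\pi_n}.
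\]
Let $\Gamma\ge0$ satisfy $\E[\Gamma^p]\le Cn^{-rp}$, and let $0\le\beta\le p$. By
H\"older's inequality and $f\le R$,
\begin{equation}\label{eq:holder}
\E[(\Gamma/x_n)^p]\le Cx_n\omega_n^p,\qquad
\E\big[(\Gamma/x_n)^\beta\one_{|X_0-z|\le3x_n}\big]\le Cx_n\omega_n^\beta.
\end{equation}

\step{Step 1. Study of the bias.}
We have $x_N=\delta$ and
$\E[G_N(X_0)]=-\int G'(t)F_\infty(z+\delta t)\,\mathrm dt$. By Taylor's formula
and the vanishing moments of $G'$, this equals $F_\infty(z)+\OO(\delta^{1+s})$.

Next, $\E[G_N'(X_0)e_N]=0$. Consider the remainder
$|G_N(\X_N)-G_N(X_0)-G_N'(X_0)e_N|$. If $|e_N|>\delta$, it is at most
$C(|e_N|/\delta)^p$. Otherwise it is at most
$C(|e_N|/\delta)^\theta\one_{|X_0-z|\le2\delta}$. By \eqref{eq:mz} and
\eqref{eq:holder}, its expectation is at most $C\delta\omega_N^\theta$, and
$\delta\omega_N^\theta\le\eps$ by the choice of $N$. Thus
\begin{equation}\label{eq:bias}
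|\E[\widetilde H(z)]-F_\infty(z)|\le C\eps.
\end{equation}

\step{Step 2. Study of the second moments.}
For $n\ge2$, let
\[
\Gamma=|\X'_{n/2}-X_0|+2\sum_{j\le n}(j/n)^{3/4}|e_j|.
\]
Since $r<3/4$, \eqref{eq:mz} and Minkowski's inequality give
$\E[\Gamma^p]\le Cn^{-rp}$. The three means in $P_n$ are within $\Gamma$ of $X_0$.
Hence $P_n=0$ unless $|X_0-z|\le2x_n+\Gamma$, and in that case
$W_{n,n/2}\le C(1+\Gamma/x_n)^\theta$. We distinguish three cases.
\begin{itemize}
\item If $\Gamma>x_n$, then $P_n^2W_{n,n/2}\le C(\Gamma/x_n)^p$.
\item If $\Gamma\le x_n$ and $n<2n_\delta$, then
$P_n^2W_{n,n/2}\le C\one_{|X_0-z|\le3x_n}$, and $\omega_n\ge\frac12$.
\item If $\Gamma\le x_n$ and $n\ge2n_\delta$, then $G_n=G_{n/2}$ and $P_n$ is a
second difference. Thus $|P_n|\le C(\Gamma/x_n)^2$ and
$P_n^2W_{n,n/2}\le C(\Gamma/x_n)^q\one_{|X_0-z|\le3x_n}$.
\end{itemize}
By \eqref{eq:holder}, $\E[P_n^2W_{n,n/2}]\le Cx_n\omega_n^q$. This also holds for
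$n=1$. The normalizing sum of the $\pi_n$ lies in $[1,4]$, so
$\E[\widetilde H(z)^2]\le CA$.

\step{Step 3. Study of the cost.}
For $i<n$, let $t_i=x_n(n/i)^{3/4}$. Then $t_i\ge i^{-rp/(p+1)}$. For $t\ge t_i$,
\[
\P(|\X_i-z|\le t)\le\P(|X_0-z|\le2t)+\P(|e_i|>t)\le Ct+Ci^{-rp}t^{-p}\le Ct.
\]
Since $\theta>1$, a dyadic decomposition gives
\[
\E[1/W_{n,i}]\le\E\big[(1+|\X_i-z|/t_i)^{-\theta}\big]\le Ct_i.
\]
Passing from size $i$ to size $2i$ takes $i$ evaluations. Level $n$ therefore
costs at most $1+C\sum_{i<n}it_i\le Cnx_n$. One gradient costs at most
$C\sum_n\pi_nnx_n\le CA$, uniformly in $z$.

\step{Step 4. Study of the recursion.}
For $z\in[-1,1]$, the lower bound on $f$ and \eqref{eq:bias} give
\[
(\E[\widetilde H(z)]-\alpha)(z-\xs)\ge\frac{(z-\xs)^2}{2R}-C\eps^2.
\]
Since $\gamma_1=2R$ and $A\ge1$, the errors $u_k=\E[(\xi_k-\xs)^2]\le4$ satisfy
\[
u_k\le(1-2/k)u_{k-1}+CA/k^2+C\eps^2/k.
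\]
Lemma~\ref{lmm:rec} concludes the proof.\qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:minimax}}\label{apx:lower}

We use Le Cam's two point method, with one pair of loss densities and two kinds of
inner noise.

\step{Step 1. Reduction to a test.}
Let $g_0$ be a smooth, compactly supported density that equals a constant $c_0>0$
on $[-1,1]$ and has $\alpha$-quantile $0$. Let $\psi\not\equiv0$ be smooth and
supported in $(0,1)$, with $0\le\psi\le1$. In this appendix,
$\delta=C_1\eps^{1/(1+s)}<1$ and $a=\delta^s/2$. Set
\[
g_1(x)=g_0(x)+c_0a\big(\psi(x/\delta)-\psi(x/\delta+1)\big).
\]
Both densities meet the requirements of the class for $R$ large, uniformly in
$\delta$. The density $g_1$ moves a mass $c_0a\delta\int\psi$ from $(-\delta,0)$
to $(0,\delta)$, and $g_1\le2c_0$ there. Its $\alpha$-quantile thus lies between
$\frac12a\delta\int\psi$ and $\delta$. We fix $C_1$ so that it is at least $8\eps$.

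Take two models of the class with loss densities $g_0$ and $g_1$, and an algorithm
with accuracy $\eps$ and cost at most $T_0$ in both. Interrupt it after
$T=\lceil16T_0\rceil$ cash flows. Decide for the second model if it has stopped
with an output above $4\eps$. By Markov's inequality, applied to the squared error
and to the cost, this test errs with probability at most $\frac18$ in each model.
Hence the laws $Q_0$ and $Q_1$ of the interrupted history satisfy
\begin{equation}\label{eq:tv}
\|Q_0-Q_1\|_{\mathrm{TV}}\ge\tfrac34.
\end{equation}

\step{Step 2. Large noise near the VaR.}
Let $\sigma=\delta^{-1/p}$. In model $i\in\{0,1\}$, let $Y=X_0$ have density $g_i$.
If $|Y|>\delta$, set $\varphi=Y$. Otherwise, let $\varphi=\pm\sigma$ with
probabilities $\frac12(1\pm Y/\sigma)$. In both models,
$\P(|Y|\le\delta)=2c_0\delta$. So $\E[|\varphi|^p]$ is bounded uniformly in
$\delta$, and both models belong to the class.

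Scenarios outside $[-\delta,\delta]$ have the same law in both models. Their first
cash flow reveals them, so they contribute nothing to the Kullback--Leibler
divergence. The likelihood of a history factorizes over scenarios. Hence the
posterior law of a scenario depends only on its own cash flows.

Consider a scenario in $[-\delta,\delta]$. Its two prior densities have a ratio in
$[1-a,1+a]$. Its two posterior densities thus have a ratio in
$[\frac{1-a}{1+a},\frac{1+a}{1-a}]$, which is within $4a$ of $1$, however many cash
flows were observed. The two posterior means differ by at most $4a\delta$. The two
conditional probabilities that its next cash flow is $\sigma$ therefore differ by
at most $2a\delta/\sigma$. For small $\delta$, they lie in $[\frac14,\frac34]$.

By the chain rule, $\mathrm{KL}(Q_1\|Q_0)\le CT(a\delta/\sigma)^2$. Pinsker's
inequality and \eqref{eq:tv} yield
\begin{equation}\label{eq:low1}
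T\ge c\,\frac{\sigma^2}{(a\delta)^2}\ge c\,\eps^{-2(1+\frac1{p(1+s)})}.
\end{equation}

\step{Step 3. Rare jumps near the VaR.}
We adapt the rare event construction used for mean estimation in~\cite{DLLO}. Let
$Y=(X,B)$, where $X$ has density $g_0$ and, given $X$, the variable $B$ is
Bernoulli with parameter $a\psi(X/\delta+1)$. Let $Z$ be uniform on $(0,1)$ and
$\eta=(a\delta^{1+p})^{1/(p-1)}$. Set
\[
\varphi=X\ \text{ in model }0,\qquad
\varphi=X+B\,\frac\delta\eta\,\one_{Z\le\eta}\ \text{ in model }1.
\]
In model $1$, the loss $X_0=X+B\delta$ has density $g_1$, and
$\E[|\varphi-X|^p]\le c_0a\delta^{1+p}\eta^{1-p}=c_0$. So both models belong to
the class.

Run the algorithm in both models with the same random inputs. The histories agree
until a cash flow with $B=1$ and $Z\le\eta$ is requested. In model $0$, the
requests depend only on the variables $X$ and on the auxiliary randomness. Given
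these, each request is such a cash flow with probability at most $a\eta$. Hence
$\|Q_0-Q_1\|_{\mathrm{TV}}\le Ta\eta$, and \eqref{eq:tv} yields
\begin{equation}\label{eq:low2}
T\ge\frac3{4a\eta}=\frac34(a\delta)^{-\frac p{p-1}}\delta^{-\frac1{p-1}}
\ge c\,\eps^{-\frac p{p-1}(1+\frac1{p(1+s)})}.
\end{equation}
Together, \eqref{eq:low1} and \eqref{eq:low2} give $T_0\ge c\,\eps^{-\kappa(p,s)}$
for small $\eps$.\qed

\begin{thebibliography}{99}\small
\bibitem{vBE} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute
moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36
(1965).
\bibitem{BFP} O.~Bardou, N.~Frikha and G.~Pag\`es. Computing VaR and CVaR using
stochastic approximation and adaptive unconstrained importance sampling.
\emph{Monte Carlo Methods Appl.} 15 (2009).
\bibitem{BDM} M.~Broadie, Y.~Du and C.~C.~Moallemi. Efficient risk estimation via
nested sequential simulation. \emph{Management Sci.} 57 (2011).
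\bibitem{BHR} K.~Bujok, B.~M.~Hambly and C.~Reisinger. Multilevel simulation of
functionals of Bernoulli random variables with application to basket credit
derivatives. \emph{Methodol. Comput. Appl. Probab.} 17 (2015).
\bibitem{CFL} S.~Cr\'epey, N.~Frikha and A.~Louzi. A multilevel stochastic
approximation algorithm for value-at-risk and expected shortfall estimation.
\emph{Finance Stoch.} 29 (2025).
\bibitem{CFLP} S.~Cr\'epey, N.~Frikha, A.~Louzi and G.~Pag\`es. Asymptotic error
analysis of multilevel stochastic approximations for the value-at-risk and expected
shortfall. \emph{Electron. J. Probab.} 29 (2024). arXiv:2311.15333.
\bibitem{CFLS} S.~Cr\'epey, N.~Frikha, A.~Louzi and J.~Spence. Adaptive multilevel
stochastic approximation of the value-at-risk. \emph{Ann. Appl. Probab.} 36 (2026).
arXiv:2408.06531.
\bibitem{DM} S.~Dereich and T.~M\"uller-Gronbach. General multilevel adaptations
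for stochastic approximation algorithms of Robbins--Monro and Polyak--Ruppert type.
\emph{Numer. Math.} 142 (2019).
\bibitem{DLLO} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~I.~Oliveira. Sub-Gaussian
mean estimators. \emph{Ann. Statist.} 44 (2016).
\bibitem{GH} M.~B.~Giles and A.-L.~Haji-Ali. Multilevel nested simulation for
efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7 (2019).
\bibitem{GNR} M.~B.~Giles, T.~Nagapetyan and K.~Ritter. Multilevel Monte Carlo
approximation of distribution functions and densities. \emph{SIAM/ASA J. Uncertain.
Quantif.} 3 (2015).
\bibitem{GLP} D.~Giorgi, V.~Lemaire and G.~Pag\`es. Weak error for nested
multilevel Monte Carlo. \emph{Methodol. Comput. Appl. Probab.} 22 (2020).
\bibitem{GJ} M.~B.~Gordy and S.~Juneja. Nested simulation in portfolio risk
measurement. \emph{Management Sci.} 56 (2010).
\bibitem{HST} A.-L.~Haji-Ali, J.~Spence and A.~L.~Teckentrup. Adaptive multilevel
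Monte Carlo for probabilities. \emph{SIAM J. Numer. Anal.} 60 (2022).
\bibitem{Kac} M.~Kac. Toeplitz matrices, translation kernels and a related problem
in probability theory. \emph{Duke Math. J.} 21 (1954).
\bibitem{Kin} J.~F.~C.~Kingman. Some inequalities for the queue GI/G/1.
\emph{Biometrika} 49 (1962).
\bibitem{LV} J.~C.~H.~Lee and P.~Valiant. Uncertainty about uncertainty: optimal
adaptive algorithms for estimating mixtures of unknown coins. \emph{SODA} (2021).
\bibitem{McL} D.~McLeish. A general method for debiasing a Monte Carlo estimator.
\emph{Monte Carlo Methods Appl.} 17 (2011).
\bibitem{RG} C.-H.~Rhee and P.~W.~Glynn. Unbiased estimation with square root
convergence for SDE models. \emph{Oper. Res.} 63 (2015).
\bibitem{WBHJT} Y.~Wang, T.~Z.~Baharav, Y.~Han, J.~Jiao and D.~Tse. Beyond the
best: estimating distribution functionals in infinite-armed bandits.
\emph{NeurIPS} (2022). arXiv:2211.01743.
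\bibitem{XW} Y.~Xu and X.~Wang. Nested multilevel Monte Carlo with preintegration
for efficient risk estimation. arXiv:2604.03122 (2026).
\end{thebibliography}

\end{document}
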